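# KERNEL DENSITY ESTIMATION WITH ESTIMATED PROPENSITY SCORES: A SHORT PROOF OF DUBNICKA'S EXPANSION

Claude

*Autonomous unpublished manuscript*

## Summary

When responses are missing at random, their density can be estimated by weighting each complete case by the reciprocal of a Nadaraya–Watson estimate of its propensity score. Dubnicka (2009) wrote this estimator as its true-score counterpart plus a correction and an $o_p(1)$ remainder, and obtained its asymptotic bias and variance from the first two terms. We prove this result by one conditioning argument and one application of Bernstein's inequality, under weaker smoothness and bandwidth conditions. One requirement implicit in the original proof, that the mean of the Nadaraya–Watson denominator stays away from zero, is made explicit. An example shows that it cannot simply be dropped. A separate argument extends the variance formula, with an error bound, to the estimator itself, provided that the conditional density of the response is bounded and continuous and the estimated scores are truncated below at $1/n$.

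*Key words:* Efron–Stein inequality; Horvitz–Thompson estimator; missing at random; Nadaraya–Watson estimator.

## 1. Introduction

Long studies lose subjects, and those who remain are seldom representative. If the chance of remaining depends only on recorded auxiliary variables, the imbalance can be corrected by the weighting of Horvitz & Thompson (1952). For parameters such as means, estimated weights can be more efficient than the true ones (Robins, Rotnitzky & Zhao 1994; Hirano, Imbens & Ridder 2003).

The main theoretical result of Dubnicka (2009), equations (7) and (8) of that paper, is a version of this fact for the kernel density estimator (KDE). Its proof follows Qi, Wang & Prentice (2005). The reciprocals of the estimated score and of the estimated covariate density are each expanded in a Taylor series. This leaves four double sums, whose moment calculations are omitted. Linearization followed by the analysis of double sums is also the standard treatment of estimators with a kernel first step (Newey & McFadden 1994).

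In this paper, we show that neither the Taylor expansions nor the double sums are needed. All terms of the KDE are non-negative, so a small relative error in the weights produces a small relative error in the estimator. The variance formula is Pythagoras' theorem. The complete proof consists of the three short steps of Appendix I.

An $o_p(1)$ remainder does not control moments, so the original variance formula concerns the two leading terms. Under the additional conditions of Section 3.2, we also prove it for the estimator itself, again without Taylor expansions or double sums. The idea is that adding a subject changes the other subjects' weights by just enough to offset that subject's own imbalance. This supplement is not used in the proof of Dubnicka's result.

The tools are not new. Uniform consistency of a first-step estimator is a routine device (Newey & McFadden 1994), and the orthogonality we use underlies the augmented estimators of Robins *et al.* (1994). The closest precedent for the supplement is Delyon & Portier (2016), who showed that inverse kernel density weights integrate a function with error $o_p(n^{-1/2})$ under suitable regularity conditions. They separate response noise from design error as we do, and they apply the inequality of Efron & Stein (1981) within a Taylor-type expansion. Kandasamy *et al.* (2014) use that inequality for leave-one-out functional estimators. Related density estimators for incomplete data are studied by Wang (2008), Slaoui (2016) and Mojirsheibani, Manley & Pouliot (2017). In local regression, Wang *et al.* (1998) found that estimating the scores can change the bias while leaving the first-order variance unchanged.

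Let $(x_i,y_i,r_i)$, $i=1,\dots,n$, be independent and identically distributed. The auxiliary vector $x_i\in\mathbb R^d$ has density $f$; this continuous case is the one treated in the original proof. The response $y_i$ has density $g$ and conditional density $g(\cdot\mid x)$, and is observed when the binary variable $r_i$ equals 1. We assume missingness at random: $\Pr(r_i=1\mid x_i,y_i)=\pi(x_i)=\pi_i$. The letter $C$ denotes a constant that may change from line to line.

## 2. Weighted kernel density estimators

Fix a point $y$, a kernel $K$ and a bandwidth $h$. Write

$$
Z_i=\frac1hK\Big(\frac{y-y_i}{h}\Big),\qquad q_i=q(x_i)=\mathrm E(Z_i\mid x_i),\qquad w_i=\frac{r_i}{\pi_i},\qquad \hat w_i=\frac{r_i}{\hat\pi_i},
$$

where $\hat\pi_i$ estimates $\pi_i$. The full-data KDE and the Horvitz–Thompson-type KDEs with true and estimated scores are

$$
\hat g^{\mathrm F}_h(y)=\frac1n\sum_{i=1}^nZ_i,\qquad
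\hat g^{\mathrm{HTt}}_h(y)=\frac1n\sum_{i=1}^nw_iZ_i,\qquad
\hat g^{\mathrm{HT}}_h(y)=\frac1n\sum_{i=1}^n\hat w_iZ_i. \tag{1}
$$

### 2.1. Nadaraya–Watson scores

For a second kernel $K^*$ and bandwidth $h_1$, put $L(u)=h_1^{-d}K^*(u/h_1)$, $L_{ij}=L(x_i-x_j)$ and $m=nh_1^d$. The estimated scores are

$$
\hat\pi_i=\frac{\hat p_i}{\hat f_i},\qquad \hat p_i=\frac1n\sum_{j=1}^nr_jL_{ij},\qquad \hat f_i=\frac1n\sum_{j=1}^nL_{ij}. \tag{2}
$$

The population versions of the two averages are the convolutions $\bar p=L*(\pi f)$ and $\bar f=L*f$. On $S=\{x:f(x)>0\}$, the smoothing bias is measured by

$$
\beta(x)=\bar p(x)-\pi(x)\bar f(x)=\int_S L(x-t)\{\pi(t)-\pi(x)\}f(t)\,dt. \tag{3}
$$

### 2.2. Regularity conditions

We use the following conditions.

- **(c1)** The densities $f$ and $g$ are bounded. On $S$, the function $\pi$ is uniformly continuous and $\pi\ge\epsilon>0$.
- **(c2)** $K$ is a probability density with $R(K)=\int K^2<\infty$. The kernel $K^*$, which may take negative values, is bounded and integrable with $\int K^*=1$.
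- **(c3)** $h\to0$, $nh\to\infty$, $h_1\to0$ and $m/\log n\to\infty$.
- **(c4)** For some $c>0$ and all large $n$, $\bar f\ge c$ on $S$.

Dubnicka assumes $s$ bounded continuous derivatives of $\pi$ and $f$, a piecewise smooth kernel $K^*$ of order $s$, a square-integrable $g''$, and $nh_1^{2d}\to\infty$, $nh_1^{2s}\to0$. We read these smoothness assumptions in the usual way, so that $f$ and $K^*$ are bounded and $\pi$ is Lipschitz on $S$. Conditions (c1)–(c3) are then weaker than the original ones. The original derivatives are required only almost everywhere, and a remark in Appendix I covers the reading under which $\pi$ may jump.

Condition (c4) is not in the original list, which bounds $f$ rather than $\bar f$ away from zero. However, the original proof expands $1/\hat f_i$ about $1/f(x_i)$ at every sample point, and so presupposes that the denominators stay away from zero. Section 3.3 shows that the result is false without some such condition.

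When $f$ is bounded away from zero on $S$, (c4) holds if $S$ is bounded and convex and $K^*$ is non-negative and bounded away from zero near the origin. It also holds if $S$ is a box, $f$ is uniformly continuous on $S$, and $K^*$ is a product of symmetric kernels $\kappa$ with $\inf_{t\ge0}\int_{-\infty}^t\kappa>0$. The second case allows higher-order kernels.

## 3. Theoretical details

### 3.1. The expansion

Let

$$
A_n=\hat g^{\mathrm{HTt}}_h(y),\qquad B_n=\frac1n\sum_{i=1}^n(1-w_i)q_i .
$$

**Result 1.** *Under (c1)–(c4), the estimator $\hat g_h^{\mathrm{HT}}(y)$ is well defined with probability tending to one, and*

$$
\hat g^{\mathrm{HT}}_h(y)=A_n+B_n+o_p(1). \tag{4}
$$

*Moreover, for every $n$,*

$$
\mathrm E(A_n+B_n)=\mathrm E(A_n)=\mathrm E\{\hat g^{\mathrm F}_h(y)\},\qquad
\operatorname{var}(A_n+B_n)=\operatorname{var}(A_n)-\operatorname{var}(B_n). \tag{5}
$$

Equation (4) is equation (7) of Dubnicka (2009). In that paper the asymptotic bias and variance are those of $A_n+B_n$, so (5) gives its bias statement and its equation (8). The proof is in Appendix I.

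### 3.2. Moments of the estimator itself

The moments of $\hat g_h^{\mathrm{HT}}(y)$ need not exist, because $\hat\pi_i$ can vanish. In this subsection, we therefore replace $\hat\pi_i$ by $1/n$ whenever it is undefined or smaller than $1/n$. By Appendix I, this changes the estimator with probability $O(n^{-k})$ for every $k$. We also assume the following.

- **(c5)** $g(u\mid x)$ is bounded in $(u,x)$ and, for each $x$, is continuous at $u=y$.

Put $R_n=\hat g^{\mathrm{HT}}_h(y)-A_n-B_n$ and $\rho_n=\mathrm E|\beta(x_1)|+1/m$.

**Result 2.** *Under (c1)–(c5), $\rho_n\to0$, and the estimator with truncated scores satisfies*

$$
\mathrm E(R_n)=O(\rho_n),\qquad \operatorname{var}(R_n)=o\Big(\frac1n\Big)+O\Big(\frac{\rho_n}{nh}\Big), \tag{6}
$$

$$
\operatorname{var}\{\hat g^{\mathrm{HT}}_h(y)\}=\operatorname{var}(A_n)-\operatorname{var}(B_n)+o\Big(\frac1n\Big)+O\Big(\frac{\rho_n}{nh}\Big). \tag{7}
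$$

The proof is in Appendix II. The error in (7) is always $o\{(nh)^{-1}\}$. If $\rho_n=o(h)$, it is small enough to reveal the gain from estimating the scores. Indeed, $n\operatorname{var}(B_n)=\mathrm E\{(1/\pi_1-1)q_1^2\}$, so in that case

$$
n\big[\operatorname{var}\{\hat g^{\mathrm{HTt}}_h(y)\}-\operatorname{var}\{\hat g^{\mathrm{HT}}_h(y)\}\big]\to \mathrm E\Big\{\frac{1-\pi_1}{\pi_1}\,g(y\mid x_1)^2\Big\}.
$$

Suppose that $\mathrm E|\beta(x_1)|=O(h_1^s)$, the usual order for an $s$th-order kernel when boundary effects are negligible. The original bandwidth conditions then give $\rho_n=o(n^{-1/2})$. By (6), the remainder in (4) is $o_p\{(nh)^{-1/2}\}$. If $nh^2$ is also bounded away from zero, the remainder is $o_p(n^{-1/2})$ and $\rho_n=o(h)$.

### 3.3. Examples

In both examples, $d=1$, $s=2$, $\pi\equiv1/2$, $h_1=n^{-1/3}$ and $h=n^{-3/4}$. The response is standard normal and independent of $(x_i,r_i)$, and $K$ is the normal kernel. The conditions listed by Dubnicka hold on $S$.

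*Condition (c4) cannot simply be dropped.* Let $x_i$ be uniform on $\bigcup_{k\ge1}(2k,2k+2^{-k})$, and let $K^*(u)=3u^2/2$ on $[-1,1]$. One of the intervals has length $\lambda\in[1/n,2/n)$. It contains exactly one respondent and exactly one non-respondent with probability $n(n-1)(\lambda/2)^2(1-\lambda)^{n-2}$, which stays away from zero. That respondent has $\hat\pi_i=0$, so the estimator in (1) is infinite and (4) fails.

*The last term of (7) cannot be dropped.* Let $x_i$ be uniform on $(0,1)$, and let $K^*$ be uniform on $[-1/2,1/2]$. Conditions (c1)–(c5) hold, and truncation does not alter any weight. Given the auxiliary variables and $r_1=1$, the weight $\hat w_1$ is distributed as $W=k/(1+X)$. Here $k$ counts the sample points in the window about $x_1$, and $X$ is binomial$(k-1,1/2)$.

We have $\mathrm E(W)=2(1-2^{-k})$, and $k^{1/2}(W-2)$ converges in distribution to $N(0,4)$. Fatou's lemma therefore gives $\mathrm E(W^2)\ge4+3/k$ for large $k$. Since $m/4\le k\le2m$ with probability $1-O(n^{-2})$, it follows that $\mathrm E(\hat w_1^2)\ge2+1/(2m)$ for large $n$.

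Now $q$ is a bounded constant and $v=\operatorname{var}(Z_1)\sim R(K)g(y)/h$. Conditioning on the weights gives

$$
n\operatorname{var}\{\hat g_h^{\mathrm{HT}}(y)\}\ge 2v+\frac{v}{2m},\qquad n\operatorname{var}\{\hat g_h^{\mathrm{HTt}}(y)\}=2v+q^2 .
$$

As $mh\to0$, estimating the scores eventually increases the actual variance. Thus the original conditions alone do not give a variance reduction for the estimator itself.

## 4. Discussion

The proof of Result 1 uses the form of the estimated scores only to show that $\max_i|\hat\pi_i-\pi_i|\to0$ in probability. It therefore applies to any score estimator with that property, including cell proportions when the auxiliary variables take finitely many values.

Integrating over $y$ in (5) shows that the mean integrated squared error of $A_n+B_n$ is at most that of the true-score estimator. We make no such claim for $\hat g_h^{\mathrm{HT}}$ itself. Under the conditions of Result 2, the term $\operatorname{var}(B_n)$ is only $O(1/n)$, and it competes with the last term of (7) and with the change in bias allowed by (6).

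## Appendix I: Proof of the expansion

**Step 1.** Show (5). Let $\mathcal D=\{(x_i,r_i):i\le n\}$ and $\bar q=n^{-1}\sum_iq_i$. Missingness at random gives $\mathrm E(Z_i\mid\mathcal D)=q_i$, so

$$
\mathrm E(A_n+B_n\mid\mathcal D)=\bar q .
$$

The variable $B_n$ is a function of $\mathcal D$ and has mean zero given $x_1,\dots,x_n$, which determine $\bar q$. Hence

$$
\mathrm E(A_n)=\mathrm E(A_n+B_n)=\mathrm E(Z_1),\qquad \mathrm E\{(A_n+B_n)B_n\}=\mathrm E(\bar qB_n)=0 .
$$

Thus $A_n$ is the difference of the uncorrelated variables $A_n+B_n$ and $B_n$, which proves (5).

**Step 2.** Show that the scores are uniformly consistent. For independent centred variables with $|\xi_j|\le M$, Bernstein's inequality (Boucheron, Lugosi & Massart 2013, chapter 2) states that

$$
\Pr\Big(\Big|\sum_j\xi_j\Big|>t\Big)\le2\exp\Big\{-\frac{t^2}{2\sum_j\mathrm E(\xi_j^2)+2Mt/3}\Big\}.
$$

Given $(x_i,r_i)$, the summands with $j\ne i$ in either average in (2) are independent, with mean $\bar p(x_i)$ or $\bar f(x_i)$ respectively. These means are bounded, and the absolute values and second moments of the summands are at most $Ch_1^{-d}$. The term $j=i$ contributes $O(1/m)$ to the average.

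Take $t=n(m^{-1}\log n)^{1/4}=o(n)$ and add the bounds for the $2n$ averages. We obtain an event $G$ with

$$
\Pr(G^c)\le4n\exp\{-(m\log n)^{1/2}/C\}=O(n^{-k})\quad\text{for every }k,
$$

on which $\hat f_i=\bar f(x_i)+o(1)$ and $\hat p_i=\bar p(x_i)+o(1)$. Here and below, an $o(1)$ term on $G$ is bounded by a non-random null sequence that does not depend on $i$.

If $\omega\le1$ is the modulus of continuity of $\pi$, then (3) gives $\sup_S|\beta|\le C\int|K^*(u)|\,\omega(h_1|u|)\,du\to0$. By (c4), we conclude that on $G$

$$
\hat p_i=\pi_i\bar f(x_i)+o(1),\qquad \hat\pi_i=\pi_i+o(1). \tag{8}
$$

**Step 3.** Show (4). Since $w_iZ_i\ge0$ and $\pi_i\ge\epsilon$, on $G$ we have

$$
|\hat g_h^{\mathrm{HT}}(y)-A_n|\le A_n\max_i|\pi_i/\hat\pi_i-1|=o(1)A_n .
$$

This is $o_p(1)$ because $\mathrm E(A_n)\le\sup g$. Finally, $B_n$ has mean zero and, by (5),

$$
\operatorname{var}(B_n)\le\operatorname{var}(A_n)\le\frac{\mathrm E(Z_1^2)}{n\epsilon}\le\frac{R(K)\sup g}{\epsilon nh}\to0 .
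$$

So $B_n=o_p(1)$, and Result 1 is proved. ∎

*Remark.* Continuity of $\pi$ can be dropped if (c4) is also imposed on $\bar p$, and if $g$ and each $g(\cdot\mid x)$ are bounded and continuous, as they are under the original conditions. The Bernstein bound then gives $1/\hat\pi_i=\bar f(x_i)/\bar p(x_i)+o(1)$ on $G$. Hence

$$
\mathrm E\{|\hat g_h^{\mathrm{HT}}(y)-A_n|\,1_G\}\le \mathrm E\{q_1\,|\bar f(x_1)/\bar p(x_1)-1/\pi_1|\}+o(1).
$$

The second factor is bounded and tends to zero in probability, because $\bar f\to f$ and $\bar p\to\pi f$ in $L^1$. The first converges in mean to $g(y\mid x_1)$ by Scheffé's lemma. So the right-hand side tends to zero, and the rest of the proof is unchanged.

## Appendix II: Proof of the moment formulae

We use two classical facts.

- If $T$ is a square-integrable symmetric function of $n$ independent and identically distributed observations, and $T'$ is any square-integrable function of the last $n-1$, then $\operatorname{var}(T)\le n\mathrm E\{(T-T')^2\}$. This is the Efron–Stein inequality (Boucheron *et al.* 2013, theorem 3.1).
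- Convolution with $L$, or with its reflection, has norm at most $\int|K^*|$ on $L^p(\mathbb R^d)$, $1\le p<\infty$, and converges strongly to the identity as $h_1\to0$ (Folland 1999, section 8.2).

Appendix I shows that $\rho_n\to0$. By (c5), $q\le C$, $q(x)\to g(y\mid x)$ for each $x$, and $v_i=\operatorname{var}(Z_i\mid x_i)\le C/h$. For large $n$, truncation is inactive on $G$. The weights and $|L_{ij}|$ are always at most $Cn$, so $G^c$ contributes $O(n^{-k})$, for every $k$, to the expectations in Steps 1 and 2.

**Step 1.** Show that $T=\sum_i(\hat w_i-1)q_i$ satisfies

$$
\operatorname{var}(T)=o(n). \tag{9}
$$

Let $T'$ and $\hat\pi_i'$, $i\ge2$, be computed without subject 1, using the same bandwidths and truncation level. Deletion changes $\hat f_i$ and $\hat p_i$ by $O(1/m)$. On $G$, therefore, $\hat\pi_i'=\pi_i+o(1)$ and $n\hat f_i-L_{i1}=(n\hat p_i-r_1L_{i1})/\hat\pi_i'$. Dividing by $n\hat p_i$ gives the exact identity

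$$
\frac1{\hat\pi_i}-\frac1{\hat\pi_i'}=\frac{L_{i1}}{n\hat p_i}\Big(1-\frac{r_1}{\hat\pi_i'}\Big).
$$

Multiply by $r_iq_i$, sum over $i\ge2$ and use (8). On $G$,

$$
T-T'=(w_1-1)q_1+\frac1n\sum_{i\ge2}L_{i1}\frac{w_iq_i}{\bar f(x_i)}\Big(1-\frac{r_1}{\pi_i}\Big)+o(1)\Big(1+\frac1n\sum_{i\ge2}|L_{i1}|\Big). \tag{10}
$$

Given $(x_1,r_1)$, both averages have independent terms and variance $O(1/m)$. The second has bounded mean, so the last term of (10) tends to zero in mean square. The first has mean $(1-1/n)\int L(t-x_1)\phi_n(t,r_1)\,dt$, where

$$
\phi_n(t,r)=q(t)\Big\{1-\frac r{\pi(t)}\Big\}\frac{f(t)}{\bar f(t)}\,1_S(t).
$$

The set $S$ has finite Lebesgue measure, since $c|S|\le\int|\bar f|\le\int|K^*|$. Also, $|f/\bar f-1|\le|f-\bar f|/c$ on $S$, and $\bar f\to f$ in $L^2$. Thus, for $r=0,1$,

$$
\phi_n(t,r)\to g(y\mid t)\{1-r/\pi(t)\}1_S(t)\quad\text{in }L^2(dt).
$$

The convolutions have the same limit. Since $f$ is bounded, the middle term of (10) tends in mean square to $(1-w_1)g(y\mid x_1)$. The first term tends to the negative of this. Hence $\mathrm E\{(T-T')^2\}\to0$, and (9) follows from the Efron–Stein inequality.

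**Step 2.** Let $e_i=\hat w_i-w_i$, and let $\mathrm E_1$ denote expectation given $(x_1,r_1)$. Show that

$$
\mathrm E(e_1^2)=O(\rho_n),\qquad \mathrm E|\mathrm E_1(e_1)|=O(\rho_n). \tag{11}
$$

Put $N=\hat f_1-\hat p_1/\pi_1$ and $U=\hat p_1-\bar p(x_1)$. Their conditional variances are $O(1/m)$, and

$$
\mathrm E_1(N)=-\beta(x_1)/\pi_1+O(1/m),\qquad \mathrm E_1(U)=O(1/m).
$$

Consequently, $\mathrm E|\mathrm E_1(N)|$, $\mathrm E(N^2)$ and $\mathrm E(U^2)$ are all $O(\rho_n)$.

On $G$, we have $\hat p_1e_1=r_1N$ with $\hat p_1\ge\epsilon c/2$, which gives the first bound. The same identity can be written as $\bar p(x_1)e_1=r_1N-e_1U$, and $\bar p\ge\epsilon c/2$ on $S$ for large $n$. By the Cauchy–Schwarz inequality,

$$
\mathrm E|\mathrm E_1(e_1)|\le C\{\mathrm E|\mathrm E_1(N)|+\mathrm E|e_1U|\}+O(1/n)=O(\rho_n).
$$

**Step 3.** Show (6) and (7). First, $\mathrm E(R_n)=\mathrm E(e_1q_1)=O(\rho_n)$ by (11). Next,

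$$
R_n=\frac1n\sum_ie_i(Z_i-q_i)+\frac Tn .
$$

Given $\mathcal D$, the $Z_i$ are independent with means $q_i$ and variances $v_i$. Therefore $\operatorname{var}(R_n)=n^{-1}\mathrm E(e_1^2v_1)+n^{-2}\operatorname{var}(T)$, and (6) follows from (9) and (11).

The same conditioning gives

$$
\begin{aligned}
\operatorname{var}\{\hat g_h^{\mathrm{HT}}(y)\}&=n^{-1}\mathrm E(\hat w_1^2v_1)+\operatorname{var}(\bar q+T/n),\\
\operatorname{var}(A_n+B_n)&=n^{-1}\mathrm E(w_1^2v_1)+\operatorname{var}(\bar q).
\end{aligned}
$$

The first terms differ by $n^{-1}\mathrm E\{(2w_1e_1+e_1^2)v_1\}$, which is $O\{\rho_n/(nh)\}$ by (11). The second terms differ by $o(1/n)$, by (9), the bound $\operatorname{var}(\bar q)=O(1/n)$ and the Cauchy–Schwarz inequality. Together with (5), this proves (7). ∎
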